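# Distantly Supervised Entity Recognition from an Arbitrary Dictionary: An Eighth-Root Law for Gaussian Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well an entity type can be learned from a dictionary that matches an arbitrary fraction $c$ of its tokens and may never match the rest. We assume standard Gaussian token features, an entity type given by a halfspace of known prior $\pi\le 0.158$, and no false matches. For $c\le 1/e$ and sufficiently high dimension, we determine the minimax token-level F1 score up to powers of $\log(1/c)$. Up to such factors it is at least $c^{1/8}$, whereas dictionary matching scores less than $2c$. The exponent $1/8$ is sharp for rare types. We also determine the trade-off between precision and recall. Finally, a linear-time prototype rule attains the exponent $1/4$. For rare types, a statistical query learner needs complexity $d^{\Omega(\log(1/c))}$ in dimension $d$ to improve that exponent.

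## 1 Introduction

Distantly supervised named entity recognition (DS-NER) replaces human annotation by lookups in a dictionary. The resulting labels are mostly correct but very incomplete, which has made positive and unlabeled (PU) learning a standard tool for the task (Peng et al., 2019).

Zhou, Li and Li (2022) asked for a learner that works at every level of dictionary coverage, and proposed Conf-MPU, which combines class priors with confidence scores. One of their experiments keeps only the *first* 20% of the entries of a biomedical dictionary, covering about a tenth of the entity tokens. Matching then has an F1 score of 15.69%, while Conf-MPU reaches 76.18%.

Existing error bounds do not cover this situation. The bound of Zhou et al. treats matched tokens as a sample from their class. Later bounds allow biased labeling, but require every part of the class to be labeled at a rate bounded away from zero (Coudray et al., 2023; Mansouri and Ben-David, 2025). A fixed dictionary need not satisfy this *overlap* condition, because a name missing from it is never labeled, however much text is collected.

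We therefore ask what coverage alone guarantees. Without structure on the features, the answer is essentially the score of matching (Proposition 1). We study a linear classifier on Gaussian features, where the unlabeled text has no clusters that could reveal the missing entities. An adversary chooses which entity tokens are matched. The entity type is then not identifiable, even from infinite data, but a good tagger can still be found.

Our contributions, all in this model, are as follows.

- We determine the minimax F1 score and the precision–recall trade-off up to logarithmic factors, uniformly in the prior and the coverage (Theorem 1). For rare types, F1 scales as the eighth root of the coverage.
- We show that averaging the matched tokens attains the fourth root, and that its exponent is optimal among statistical query learners of polynomial complexity (Theorem 2).
- We extend the eighth-root guarantee to inexact priors and to several entity types. We also show that, with no information on the prior, no learner can reliably beat the square root.

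## 2 Preliminaries

### 2.1 Tokens and Taggers

A token is a vector $x\sim\gamma=N(0,I_d)$, and unmarked expectations are under $\gamma$. Let $Z$ be a standard normal variable, with density $\phi$, distribution function $\Phi$ and tail $\bar\Phi=1-\Phi$. An entity type of prior $\pi\le\bar\Phi(1)$ is a halfspace
$$H_u=\{x:u\cdot x\ge t\},\qquad |u|=1,\qquad \bar\Phi(t)=\pi .$$
The true direction $u^*$ is unknown.

A *tagger* is a measurable $g:\mathbb R^d\to[0,1]$, which tags $x$ with probability $g(x)$. Its *budget* is $\mathbb Eg$. Write $\mathrm{TP}(g,u)=\mathbb E[g\mathbf 1_{H_u}]$. Precision is $\mathrm{TP}/\mathbb Eg$, recall is $\mathrm{TP}/\pi$, and
$$F_1(g,u)=\frac{2\,\mathrm{TP}(g,u)}{\mathbb Eg+\pi}.$$

### 2.2 PU Learning from an Arbitrary Dictionary

A *dictionary* is any measurable $D:\mathbb R^d\to[0,1]$ that vanishes outside $H_{u^*}$. The value $D(x)$ is the probability that a token with features $x$ is matched, so the features need not determine the spelling.

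We assume that the *coverage* $\mathbb ED/\pi$ is at least $c$, where $c\le1/e$. Matched tokens then have a law $Q$ with $Q\le\gamma/(c\pi)$. The learner knows $\gamma$ and $\pi$ and receives independent $x_1,\dots,x_n\sim Q$.

### 2.3 Notation

Define $L=\log(1/c)$, and define $s>t$ by $\bar\Phi(s)=2c\pi$. The letter $C$ denotes an absolute constant that may change between occurrences, and $\tilde O$ hides powers of $\log(1/(c\pi))$. For $0\le a\le a'$ we use the standard estimates
$$\bar\Phi(a)\asymp\frac{e^{-a^2/2}}{1+a},\qquad \frac{\bar\Phi(a')}{\bar\Phi(a)}\le e^{-(a'^2-a^2)/2},\qquad \mathbb E(Z-a)_+\le\frac{\bar\Phi(a)}a. \tag{1}$$
They give
$$s-t\le L/t,\qquad s\le2t\sqrt L,\qquad c\le e^{-(s^2-t^2)/2}\le Cc\sqrt L. \tag{2}$$
Let $m=\mathbb E_Qx$. For every unit vector $v$ we have $v\cdot m\le s+\mathbb E(Z-s)_+/(c\pi)$. Hence
$$|m|\le s+2/s, \tag{3}$$
which is a form of the level-one inequality (O'Donnell, 2014).

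## 3 Methodology

### 3.1 Max-Min Confidence Learning

Let
$$\hat K=\{u:\ |u|=1,\ u\cdot x_j\ge t\text{ for all }j\le n\}$$
be the set of directions consistent with the matches. For a budget $\beta$, the learner outputs
$$\hat g\in\arg\max_{\mathbb Eg=\beta}\ \inf_{u\in\hat K}\ \mathbb E\big[g(x)\mathbf 1\{u\cdot x\ge t+b/t\}\big]. \tag{4}$$
The constant $b\ge0$ is a safety margin for inexact priors, and is zero unless stated otherwise. The rule does not use $c$.

Each distribution $\mu$ on $\hat K$ defines a confidence score $\lambda_\mu(x)=\mu\{u:x\in H_u\}$. The best reply to $\mu$ spends the budget on the tokens of highest confidence. By minimax duality, (4) has the value of this reply for the least favorable $\mu$.

We also consider the much cheaper *prototype rule*, in the spirit of Rocchio (1971). It computes $\hat m=\frac1n\sum_jx_j$ and tags the halfspace $H_{\hat m/|\hat m|}$.

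### 3.2 Insights into the Exponents

This subsection is informal. For a rare type, consider $M\approx e^{\theta^2/2}$ candidate directions, each tilted from a common axis by the angle $2\theta/t$, with mutually orthogonal tilts. The dictionary matches only tokens that belong to every candidate. The learner can tag around the axis or guess a candidate. Both give an F1 score of about $e^{-\theta^2/2}$.

The adversary pays for this example twice. The tilt shrinks the common part of the candidates by about $e^{-2\theta^2}$, and their number shrinks it by the same factor again. Thus $c\approx e^{-4\theta^2}$ and $F_1\approx c^{1/8}$. Against a statistical query learner, the candidates only need to look alike in their low moments. The second payment disappears, and $F_1\approx c^{1/4}$.

The main difficulty is to show that no other family of candidates is worse. We encode a family by a convex function whose lower tail contains a reflected part of the dictionary, and whose upper tail consists of tokens worth tagging. Ehrhard's inequality and a level-crossing argument link the two tails.

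### 3.3 Minimax Bounds

Call a budget $\beta=\bar\Phi(y)$ *admissible* if $0<y\le s$ and $y(s+y)\ge2t^2$. This includes $\beta=\pi$, for which $y=t$. Define $\theta_y\ge0$ by
$$\theta_y^2=\frac{t^2(s-y)^2}{(s+y)^2-4t^2}.$$

**Theorem 1.** *Assume the model of Section 2, and let $\beta=\bar\Phi(y)$ be admissible.*

*(a) Fix $b\ge0$. For every $d$, every $u^*$ and every dictionary of coverage at least $c$, a sample of size $n=\tilde O\big((d+\log\frac1\eta)e^{\theta_y^2/2}\big)$ ensures that, with probability at least $1-\eta$,*
$$\frac1\beta\,\mathbb E\big[\hat g\,\mathbf 1\{u^*\cdot x\ge t+b/t\}\big]\ \ge\ \frac{e^{-\theta_y^2/2}}{CL^{5/2}} .$$
*The constants depend only on $b$. In particular, this bounds the precision of $\hat g$ from below.*

*(b) Let $d\ge C\sqrt L\,e^{\theta_y^2/2}$. For every learner, even one that is given the function $D$, there is an instance of coverage $c$ on which its output $g$ satisfies, in expectation,*
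$$\frac{\mathrm{TP}(g,u^*)}{\mathbb Eg+\beta}\ \le\ CL\,e^{-\theta_y^2/2}.$$

Since $D$ determines the law of both matched and unmatched tokens, part (b) holds for corpora of any size. At $y=t$ its left side is $F_1/2$, whatever budget $g$ uses. Moreover,
$$\theta_t^2=\frac{s^2-t^2}{(1+\kappa)(3+\kappa)},\qquad\text{where }\kappa=s/t>1 .$$
Together with (2), this gives the following.

**Corollary 1.** *For $d\ge C\sqrt L\,c^{-1/8}$, the minimax F1 score is, up to factors polynomial in $L$,*
$$c^{\,1/((1+\kappa)(3+\kappa))}.$$
*In every dimension, $\tilde O(d\,c^{-1/8})$ matches suffice for $F_1\ge c^{1/8}/(CL^{5/2})$ with probability $0.9$. The exponent tends to $1/8$ when $\log(1/c)=o(\log(1/\pi))$.*

### 3.4 Computational Bounds

A *statistical query (SQ) learner of complexity $q$* (Kearns, 1998) adaptively submits at most $q$ functions $f:\mathbb R^d\to[-1,1]$. For each, it receives $\mathbb E_Qf$ with an adversarial error of at most $1/q$. It may know $\pi$ and the exact coverage. Define $\omega\ge0$ by
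$$\omega^2=\frac{t^2(s-t)}{s+t}=\frac{s^2-t^2}{(1+\kappa)^2}\le\frac L2 .$$

**Theorem 2.** *Assume the model of Section 2.*

*(a) With $n\ge36ds^4/\eta$ matches and $O(nd)$ operations, the prototype rule attains, with probability at least $1-\eta$,*
$$F_1\ge \frac{e^{-\omega^2/2}}{C\sqrt L}\ge \frac{c^{1/4}}{C\sqrt L}.$$
*An SQ learner of complexity $Cds^4$ attains the same bound.*

*(b) Let $1\le r\le L$ be an integer and let $d\ge C/c$. For every SQ learner of complexity at most $d^{r/20}$, there are an instance of coverage $c$ and valid answers for which its expected F1 score is at most*
$$CL\exp\big(-\omega^2/2+2\sqrt{rL}\big).$$

As $c\to0$, the optimal exponent at polynomial SQ complexity is therefore $1/(1+\kappa)^2$. Lowering it by a constant $\zeta>0$ requires complexity $d^{\Omega(\zeta^2L)}$. Both theorems are proved in the Appendix.

## 4 DS-NER Classification

### 4.1 Inexact Priors

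Suppose that the learner uses $\pi$, while the true prior lies in $[e^{-b}\pi,\pi]$. By (1), the true threshold lies in $[t,t+b/t]$. A dictionary of coverage at least $c$ is then supported in $H_{u^*}$ and has mass at least $e^{-b}c\pi$. Theorem 1(a), applied with coverage $e^{-b}c$ and budget $\pi$, gives
$$F_1\ge c^{1/8}/(C_bL^{5/2}).$$
It is thus enough to know the prior within a constant factor.

### 4.2 Several Entity Types

**Corollary 2.** *Let there be $k$ types with known priors, each with coverage at least $c$ and no false matches. With enough matches of each type, the following hold with high probability.*

*(a) If each type is a halfspace of prior at most $\bar\Phi(1)$, and tokens may carry several types, then micro-F1 at least $c^{1/8}/(CL^{5/2})$ is attainable, independently of $k$.*

*(b) If the label is the argmax of $k+1$ distinct affine scores, with label $0$ for non-entities and total entity prior $\pi\le\bar\Phi(1)$, then the same bound is attainable with a constant depending on $k$.*

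**Proof.** (a) Run (4) for each type $i$ with budget $\pi_i$. Micro-F1 is then the average of the individual F1 scores, weighted by the priors.

(b) Let $i$ be the most frequent type, and let $H$ be the halfspace where score $i$ is at least score $0$. It contains all tokens of type $i$, and almost all of its tokens are entities. Hence $\pi/k\le\gamma(H)\le\pi$. The matches of type $i$ lie in $H$ and have mass at least $c\pi/k$. Apply Theorem 1(a) with $b=\log k$, coverage $c/k$ and budget $\pi$. Giving each tagged token a uniformly random type loses a further factor of at most $k$. ∎

## 5 Impact of Dictionary Coverage

### 5.1 The Precision–Recall Frontier

The admissible budgets range from $2c\pi$ up to the budget at which $y(s+y)=2t^2$. At this upper end, $\theta_y^2=t^2-y^2\le2L/3$ by (5) below. Theorem 1(a) and (1) then give precision at least $c^{1/3}/(CL^{5/2})$ and recall at least $1/(CL^{5/2})$.

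For the whole curve, let $c\to0$ with $L=o(t^2)$, and put $y=t+\nu(s-t)$ for a fixed $\nu\in(-\frac13,1]$. Then $t(s-t)\sim L$ and $\beta/\pi=c^{\nu+o(1)}$. In high dimension, the optimal precision and recall are therefore $c^{p+o(1)}$ and $c^{p'+o(1)}$, with
$$p=\frac{(1-\nu)^2}{8(1+\nu)},\qquad p'=p+\nu=\frac{(1+3\nu)^2}{8(1+\nu)}.$$
Eliminating $\nu$ gives
$$\big(\sqrt p+\sqrt{p'}\big)\big(3\sqrt p+\sqrt{p'}\big)=1 .$$
This curve runs from dictionary matching at $(0,1)$, through $(\frac18,\frac18)$, to $(\frac13,0)$.

### 5.2 Removing the Assumptions

**Proposition 1.** *(a) For some known non-Gaussian feature distribution, every learner has expected F1 score at most $2c+4\pi$ on some halfspace of prior $\pi$ with coverage $c$.*

*(b) With Gaussian features and an unknown prior, every learner has $F_1\le2\sqrt c$ with probability at least $1/2$ on some instance of coverage at least $c$.*

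**Proof.** (a) Let $M=\lfloor1/\pi\rfloor$ and take orthonormal $v_0,\dots,v_M$. Put mass $c\pi$ on $v_0$, mass $(1-c)\pi$ on every other $v_j$, and the rest at the origin. The dictionary matches $v_0$. The type is the halfspace $\{(v_0+v_j)\cdot x\ge1\}$ for a uniform $j\ge1$. Any $g$ has average F1 score at most
$$\frac{2(c\pi+\mathbb Eg/M)}{\mathbb Eg+\pi}\le2c+4\pi .$$

(b) Let $D$ be the indicator of a halfspace of mass $c\pi$. The type may be this halfspace, or the parallel one of mass $\pi$. The two F1 scores of any $g$ are at most $2c\pi/\mathbb Eg$ and $2\mathbb Eg/\pi$, so one of them is at most $2\sqrt c$. The data have the same law in both cases. ∎

## 6 Related Work

**DS-NER.** Peng et al. (2019) applied binary PU risks to dictionary labels. Zhou et al. (2022) treated several types jointly and observed that the unmatched tokens change distribution as coverage grows. Their analysis draws the matched tokens from the class-conditional laws. Here neither the matched nor the unmatched tokens need to be representative.

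**PU Learning.** Classical methods assume representative positives (Elkan and Noto, 2008). The bounds of Coudray et al. (2023) and the realizable bounds of Mansouri and Ben-David (2025) allow bias, but become vacuous without overlap. Unlike ours, they are distribution-free. Hammoudeh and Lowd (2020) allow an arbitrary shift of the positives, given two unlabeled samples that share a negative distribution. A recent preprint (arXiv:2612.46691) studies recall at a prescribed selection rate when the normals of Gaussian halfspaces are estimated from finitely many positives. We know of no earlier sharp F1 bound that depends on the labeling mechanism only through its coverage.

**Gaussian Models.** Reliable learning of halfspaces (Diakonikolas, Ren and Zarifis, 2024) also permits arbitrary corruption of one class. Its errors are measured against the observed labels, whereas ours concern the hidden entities. Adversarial deletion is studied for Gaussian mean estimation by Ma et al. (2024), with computational limits due to Diakonikolas, Kane and Pittas (2026) and Verchand et al. (2026).

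Our proof of Theorem 2(b) uses the hidden-direction method of Diakonikolas, Kane and Stewart (2017), and matches moments by duality as in the work on reliable learning. The use of convexity to control Gaussian lower tails is inspired by Paouris and Valettas (2018) and Chen (2023). The example behind Theorem 1(b) is an analogue of orthogonal signaling (Gallager, 1968).

## 7 Conclusion

For a Gaussian halfspace with known prior, any dictionary with coverage $c$ and no false matches supports an F1 score of $c^{1/8}$, up to logarithmic factors. This is sharp for rare types, for which SQ learners of polynomial complexity stop at $c^{1/4}$.

These results identify exponents. The logarithmic factors are too large to predict benchmark scores, and the rule (4) is not claimed to be efficient. False matches, span-level scoring, and an algorithm of complexity $d^{O(L)}$ for the eighth root remain open.

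# Appendix

## A Proof of Theorem 1(a)

We first construct a good tagger against each distribution on directions. We then apply the minimax theorem. In this section constants may depend on $b$, and we write $\theta=\theta_y$ and $t'=t+b/t$.

Admissibility gives $(s+y)^2-4t^2\ge s^2-y^2$. The left side is positive also when $y=s$, because $s>t$. Admissibility further gives
$$s^2-t^2\ge(s-y)(2s+y)/2\ge3y(s-y)/2 .$$
Hence
$$\theta^2\le\frac{t^2(s-y)}{s+y}\le\frac{y(s-y)}2\le\frac{s^2-t^2}3\le\frac{2L}3. \tag{5}$$

Let $\ell(\tau)=A\tau-B$ be the line with $\ell(-t)=-s$ and $\ell(t)=y$. Then $A=(s+y)/(2t)>1$, $B=(s-y)/2$ and $\theta=B/\sqrt{A^2-1}$. Thus
$$\tau=\frac1A\,\ell(\tau)+\frac{\sqrt{A^2-1}}A\,\theta ,$$
and the Cauchy–Schwarz inequality gives
$$\tau^2\le\ell(\tau)_+^2+\theta^2\qquad\text{for all }\tau\ge0. \tag{6}$$

We use Ehrhard's inequality (Ehrhard, 1983) in the following form. If $W:\mathbb R^d\to\mathbb R$ is convex, then $\tau\mapsto\Phi^{-1}(\gamma\{W\le\tau\})$ is concave on the set where $\gamma\{W\le\tau\}>0$.

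Set
$$\delta=\frac{e^{-\theta^2/2}}{C_0L^{3/2}},$$
where the constant $C_0\ge8$ is chosen below.

**Lemma 1.** *Let $\mu$ be a finitely supported distribution on unit vectors, each of which satisfies*
$$\mathbb E_Q(t-u\cdot x)_+\le\delta/(2t). \tag{7}$$
*Then some tagger $g$ of budget $\beta$ satisfies*
$$\mathbb E_{u\sim\mu}\,\mathbb E\big[g\,\mathbf 1\{u\cdot x\ge t'\}\big]\ge\beta\delta/(CL). \tag{8}$$

*Proof of Lemma 1.*

**Step 1: the directions are close.** By (7), every $u$ in the support has $u\cdot m\ge t-1/(2t)>0$. By (2) and (3),
$$1-\frac{u\cdot m}{|m|}\le\frac{s-t+2/s+1/(2t)}{s+2/s}\le\frac{4L}{t^2}.$$
So $u$ is within distance $\sqrt{8L}/t$ of $m/|m|$. Any two directions in the support therefore satisfy
$$1-u\cdot u'\le\Delta:=16L/t^2 .$$

**Step 2: a convex function.** Let $S(x,\tau)=\mathbb E_{u\sim\mu}(u\cdot x-\tau)_+$. Let $G(x)$ be the unique $\tau$ with $S(x,\tau)=\delta/t$. The epigraph of $G$ is the convex set $\{S\le\delta/t\}$, so $G$ is convex. We need three properties of $G$.

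First, Markov's inequality gives, for every $x$,
$$\mu\{u:u\cdot x\ge G(x)+1/t\}\le\delta. \tag{9}$$

Second, let $u$ be in the support and let $h\ge0$. Replacing $x$ by $x+hu$ changes every score $u'\cdot x$ by an amount in $[(1-\Delta)h,h]$. The function $G$ is monotone in the scores and commutes with a common shift of them. Hence
$$(1-\Delta)h\le G(x+hu)-G(x)\le h. \tag{10}$$

Third, (7) gives $\mathbb E_QS(-x,-t)\le\delta/(2t)$. By Markov's inequality, $G(-x)\le-t$ with $Q$-probability at least $1/2$. Since $Q\le\gamma/(c\pi)$ and $\gamma$ is symmetric,
$$\gamma\{G\le-t\}\ge c\pi/2=\bar\Phi(s)/4\ge\bar\Phi(s+2/s). \tag{11}$$

**Step 3: two cases that give a tagger.** Let $U=\{G>t'\}$.

Suppose first that $\gamma(U)\ge\beta$. Take $g=\beta\mathbf 1_U/\gamma(U)$, so that $\mathbb E[g\,S(x,t')]\ge\beta\delta/t$. Put $R=\log(1/(c\delta))$, which is at most $CL$ by (5). For every real $w$,
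$$(w-t')_+\le\frac Rt\mathbf 1\{w\ge t'\}+\Big(w-t-\frac Rt\Big)_+ .$$
By (1), the last term has Gaussian mean at most $e^{-R}\pi/t=c\pi\delta/t\le\beta\delta/(2t)$. The left side of (8) is therefore at least $\beta\delta/(2R)$, as required.

From now on let $\gamma(U)<\beta$. Draw $u\sim\mu$ and $x\sim\gamma$ independently, and let $J=[t'+2/t,\,t'+3/t]$.

Suppose next that $\mathbb P(x\in U\mid u\cdot x\in J)>1/4$. Take any $g\ge\mathbf 1_U$ of budget $\beta$. The left side of (8) is at least $\mathbb P(Z\in J)/4\ge\pi/C$. Admissibility and (2) give $y\ge t^2/s\ge t/(2\sqrt L)$. By (1), and by (6) at $\tau=t$,
$$\frac\pi\beta\ge\frac{e^{-(t^2-y^2)/2}}{C\sqrt L}\ge\frac{e^{-\theta^2/2}}{C\sqrt L}\ge\frac\delta C .$$
So (8) holds again.

It remains to rule out the case
$$\gamma(U)<\beta\qquad\text{and}\qquad\mathbb P(x\in U\mid u\cdot x\in J)\le1/4. \tag{12}$$

**Step 4: a slow crossing.** Assume (12). Write $x=z+\sigma u$, where $\sigma=u\cdot x$ is standard normal and independent of $(u,z)$. For fixed $(u,z)$, define
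$$f(a)=a-G(z+au).$$
By (10), $f$ is nondecreasing and $\Delta$-Lipschitz.

Let $T=t'+3/t$. If $\sigma\in J$ and $x\notin U$, then $f(T)\ge f(\sigma)\ge2/t$. Independence and (12) give
$$\mathbb P\big(f(T)\ge2/t\big)\ge3/4 .$$
If $f(0)\ge1/t$ and $\sigma\ge0$, then $f(\sigma)\ge1/t$. So (9) gives
$$\mathbb P\big(f(0)\ge1/t\big)\le2\delta\le1/4 .$$
With probability at least $1/2$, then, $f$ crosses the whole interval $[1/t,2/t]$ during $[0,T]$. A crossing takes time at least $1/(t\Delta)$. Therefore
$$I:=\mathbb E\int_0^T\mathbf 1\{1/t\le f(a)\le2/t\}\,da\ \ge\ \frac t{32L}. \tag{13}$$

**Step 5: an upper bound on the crossing time.** Since $\sigma$ has density $\phi$,
$$I=\mathbb E\left[\frac{\mathbf 1\{0\le\sigma\le T,\ \ 1/t\le\sigma-G(x)\le2/t\}}{\phi(\sigma)}\right].$$
Let $W=G-(b+3)/t$. On the event in the numerator, $W\le t$ and $0\le\sigma\le W_++(b+5)/t$. Hence $1/\phi(\sigma)\le Ce^{W_+^2/2}$ there. For fixed $x$, the event has $\mu$-probability at most $\delta$, by (9). It follows that
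$$I\le C\delta\,\mathbb E\big[e^{W_+^2/2}\mathbf 1\{W\le t\}\big]\le C\delta\Big(1+\int_0^t\tau e^{\tau^2/2}\,\gamma\{W>\tau\}\,d\tau\Big). \tag{14}$$

Let $\psi(\tau)=\Phi^{-1}(\gamma\{W\le\tau\})$. By (11), $\psi(-t)\ge-s-2/s$. Since $\{W>t\}\subseteq U$, (12) gives $\psi(t)\ge y$. Ehrhard's inequality now yields $\psi\ge\ell-2/s$ on $[-t,t]$. On this interval $\ell\le s$, so
$$\gamma\{W>\tau\}\le\bar\Phi\big(\ell(\tau)-2/s\big)\le\frac{Ce^{-\ell(\tau)_+^2/2}}{1+\ell(\tau)_+}.$$
The last inequality is trivial when $\ell(\tau)\le2$. Otherwise it follows from (1) and $(\ell-2/s)^2\ge\ell^2-4$.

By (6), the integrand in (14) is thus at most $C(1+\theta)e^{\theta^2/2}$. Using (5), we obtain
$$I\le C\delta\,t\sqrt L\,e^{\theta^2/2}=\frac{Ct}{C_0L},$$
where $C$ does not depend on $C_0$. For large $C_0$ this contradicts (13). Hence (12) is impossible. ∎

**Lemma 2.** *For some $n=\tilde O\big((d+\log\frac1\eta)e^{\theta^2/2}\big)$, with probability at least $1-\eta$, every $u\in\hat K$ satisfies (7).*

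*Proof of Lemma 2.* Put $\Lambda=\sqrt{s^2+2\log(8/\delta)}$ and $\varepsilon=\delta/(8t\Lambda)$. Halfspaces have VC dimension $d+1$. By the $\varepsilon$-net theorem (Blumer et al., 1989), a sample of size $C(d\log\frac1\varepsilon+\log\frac1\eta)/\varepsilon$ meets every halfspace of $Q$-measure greater than $\varepsilon$, with probability at least $1-\eta$.

On that event, $Q\{u\cdot x<t\}\le\varepsilon$ for all $u\in\hat K$. By (1),
$$\mathbb E_Q(t-u\cdot x)_+\le\varepsilon(t+\Lambda)+\frac{\mathbb E(Z-\Lambda)_+}{c\pi}\le\frac\delta{4t}+\frac\delta{4\Lambda}\le\frac\delta{2t}.$$
Since $t\Lambda\le\Lambda^2\le C\log(1/(c\pi))$, the sample size is as claimed. ∎

To finish, work on the event of Lemma 2. The taggers of budget $\beta$ form a convex, weakly compact subset of $L^2(\gamma)$. Each payoff in (4) is linear and weakly continuous in $g$, so the maximum in (4) is attained.

Consider any finite subset of $\hat K$. By Lemma 1 and the minimax theorem for bilinear payoffs on compact convex sets (Sion, 1958), one tagger has payoff at least $\beta\delta/(CL)$ against all its members. These conditions are weakly closed, so by compactness one tagger satisfies them for all of $\hat K$. The maximizer $\hat g$ does at least as well, and $u^*\in\hat K$. This proves Theorem 1(a). ∎

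## B Proof of Theorem 1(b)

For $\rho\in(0,1)$, write $\bar\rho=\sqrt{1-\rho^2}$.

**Lemma 3.** *Let $0<y\le s$, $0\le\vartheta\le\sqrt{2L}$ and $\rho\in(0,1)$ satisfy $\rho y+\bar\rho\vartheta=t$ and $\rho t\le y$. Let $M=\lfloor1/(2\bar\Phi(\vartheta))\rfloor$, let $v_0,\dots,v_M$ be orthonormal, and put $u_j=\rho v_0+\bar\rho v_j$. Then every tagger $g$ satisfies*
$$\frac1M\sum_{j=1}^M\mathrm{TP}(g,u_j)\le CLe^{-\vartheta^2/2}\big(\mathbb Eg+\bar\Phi(y)\big).$$

*Proof of Lemma 3.* Let $z_j=v_j\cdot x$ and $R=\lceil3L\rceil$. Let $V$ be the number of indices $j\ge1$ with $z_j>\vartheta$. We split $H_{u_j}$ into three parts.

*The part with $z_0\ge y$.* We have
$$(y,\vartheta)=\frac{y-\rho t}{\bar\rho^2}\,(1,0)+\frac\vartheta{\bar\rho}\,(\rho,\bar\rho),$$
with nonnegative coefficients. The inequalities $z_0\ge y$ and $\rho z_0+\bar\rho z_j\ge t$ are both tight at $(z_0,z_j)=(y,\vartheta)$. They therefore imply $yz_0+\vartheta z_j\ge y^2+\vartheta^2$. So this part has measure at most
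$$\bar\Phi\big(\sqrt{y^2+\vartheta^2}\big)\le\bar\Phi(y)e^{-\vartheta^2/2}.$$

*The part with $z_0<y$ and $V\le R$.* Here membership in $H_{u_j}$ forces $z_j>\vartheta$. A point thus lies in at most $R$ of the halfspaces. The contribution to the average is at most $(R/M)\mathbb Eg\le4R\bar\Phi(\vartheta)\mathbb Eg$.

*The part with $z_0<y$ and $V>R$.* At least $R$ coordinates other than $z_0$ and $z_j$ exceed $\vartheta$. This event is independent of $H_{u_j}$, and has probability at most $(M\bar\Phi(\vartheta))^R\le2^{-R}\le c^2$. The contribution is at most $\pi c^2\le\bar\Phi(y)e^{-\vartheta^2/2}$. ∎

Take $\rho=2t/(s+y)$ and $\vartheta=\theta_y$. Then $\bar\rho\vartheta=t(s-y)/(s+y)$, so
$$\rho y+\bar\rho\vartheta=t=\rho s-\bar\rho\vartheta .$$
The condition $\rho t\le y$ is admissibility, and (5) bounds $\vartheta$. By (1), the assumed dimension allows $M+1$ orthonormal vectors. Lemma 3 therefore applies.

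The set
$$\{z_0\ge s,\ \ z_j\ge-\vartheta\text{ for all }1\le j\le M\}$$
lies in every $H_{u_j}$. Its measure is at least $2c\pi(1-M\bar\Phi(\vartheta))\ge c\pi$. Let $D$ be the multiple of its indicator that has mean $c\pi$.

This single function is a dictionary of coverage $c$ for each of the $M$ types. If $u^*$ is uniform among them, the learner's output is independent of $u^*$. Lemma 3 then bounds the expected ratio in Theorem 1(b) on average over $j$, and hence for some $j$. ∎

## C Proof of Theorem 2

### C.1 The Prototype Rule

For every unit vector $v$, (1) gives
$$\mathbb E_Q(v\cdot x)^2\le s^2+\frac2{c\pi}\int_0^\infty\bar\Phi\big(\sqrt{s^2+h}\big)\,dh\le s^2+8\le9s^2 .$$
Hence $\mathbb E|\hat m-m|^2\le9ds^2/n$. By Markov's inequality, $|\hat m-m|\le1/(2s)$ with probability at least $1-\eta$.

An SQ learner obtains the same accuracy by querying each coordinate clipped at $\pm36s^3\sqrt d$ and rescaled to $[-1,1]$. Clipping changes each mean by at most $1/(4s\sqrt d)$. A tolerance of $1/(144ds^4)$ adds at most the same amount.

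Let $\hat u=\hat m/|\hat m|$ and $\rho=u^*\cdot\hat u$. Since $u^*\cdot m\ge t$, inequality (3) gives
$$\rho\ge\frac{t-1/(2s)}{s+5/(2s)}>0 .$$
Consequently
$$\vartheta^2:=t^2\,\frac{1-\rho}{1+\rho}\le t^2\,\frac{s-t+3/s}{s+t}\le\omega^2+2 .$$

If $\rho=1$, then $F_1=1$. Otherwise write $u^*=\rho\hat u+\bar\rho v$ with a unit vector $v\perp\hat u$. Since $\rho t+\bar\rho\vartheta=t$, the independent events $\hat u\cdot x\ge t$ and $v\cdot x\ge\vartheta$ together imply $x\in H_{u^*}$. Therefore
$$F_1\ge\bar\Phi(\vartheta)\ge e^{-\omega^2/2}/(C\sqrt L).$$
This proves part (a). ∎

### C.2 The Statistical Query Bound

**Lemma 4.** *Let $w=3\sqrt r$. There is a measurable $\xi:\mathbb R\to[-1,1]$, equal to $-1$ on $(-\infty,-w)$, such that $\mathbb E[\xi(Z)P(Z)]=0$ for every polynomial $P$ of degree at most $r$.*

*Proof of Lemma 4.* Gaussian hypercontractivity gives $\|P\|_4\le3^{r/2}\|P\|_2$ (O'Donnell, 2014). By Hölder's inequality, $\|P\|_2\le3^r\|P\|_1$. The Cauchy–Schwarz inequality then gives
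$$\mathbb E\big[|P|\mathbf 1\{Z<-w\}\big]\le3^re^{-w^2/4}\|P\|_1\le\tfrac12\|P\|_1 .$$
Hence
$$\big|\mathbb E[P\mathbf 1\{Z<-w\}]\big|\le\mathbb E\big[|P|\mathbf 1\{Z\ge-w\}\big].$$
By the Hahn–Banach theorem, some $\xi:[-w,\infty)\to[-1,1]$ satisfies $\mathbb E[P\xi\mathbf 1\{Z\ge-w\}]=\mathbb E[P\mathbf 1\{Z<-w\}]$ for all such $P$. Extend it by $-1$. ∎

If $\omega\le w/2$, then $\omega^2/2\le w\omega/4\le2\sqrt{rL}$, and part (b) is trivial. Otherwise put
$$\vartheta=\omega-w/2\in(0,t),\qquad\rho=\frac{t^2-\vartheta^2}{t^2+\vartheta^2},\qquad\bar\rho=\frac{2t\vartheta}{t^2+\vartheta^2}.$$
Then $\rho t+\bar\rho\vartheta=t$. We also have $\rho s-\bar\rho w\ge t$. Indeed, this is equivalent to
$$(s+t)\vartheta^2+2tw\vartheta\le(s+t)\omega^2,$$
which holds because $2t\le s+t$ and $\vartheta^2+w\vartheta\le\omega^2$.

**The instances.** Fix a unit vector $v_0$, and draw a uniform unit vector $v\perp v_0$. Set
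$$u_v=\rho v_0+\bar\rho v,\qquad D_v(x)=\tfrac12\big(1+\xi(v\cdot x)\big)\mathbf 1\{v_0\cdot x\ge s\}.$$
The function $D_v$ vanishes outside $H_{u_v}$ and has mean $c\pi$. Its matched tokens have law $Q_v=(1+\xi_v)Q_0$, where $\xi_v(x)=\xi(v\cdot x)$ and $Q_0=\gamma(\cdot\mid v_0\cdot x\ge s)$.

**One query.** The Hermite expansion of $\xi$ has no terms of degree at most $r$. In $L^2(Q_0)$ we therefore have $|\langle\xi_v,\xi_{v'}\rangle|\le|v\cdot v'|^{r+1}$. For independent $v$ and $v'$, the squared Hilbert–Schmidt norm of the operator $\mathbb E_v[\xi_v\otimes\xi_v]$ is
$$\mathbb E_{v,v'}\langle\xi_v,\xi_{v'}\rangle^2\le\mathbb E_{v,v'}(v\cdot v')^{2r+2}\le\Big(\frac{2r+1}{d-1}\Big)^{r+1}\le d^{-(r+1)/2}.$$
The last step uses $r\le L$ and $d\ge Ce^L$. Every query $f$ thus satisfies
$$\mathbb E_v\big(\mathbb E_{Q_v}f-\mathbb E_{Q_0}f\big)^2=\mathbb E_v\langle f,\xi_v\rangle^2\le d^{-(r+1)/4}.$$

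**All queries.** Let the oracle answer $\mathbb E_{Q_0}f$ whenever this answer is valid, and answer exactly otherwise. Fix the learner's randomness. Let $g_0$ be its output when every answer is $\mathbb E_{Q_0}f$. Neither $g_0$ nor the queries of this run depend on $v$. By Chebyshev's inequality and a union bound, the actual output equals $g_0$ except with probability at most
$$q^3d^{-(r+1)/4}\le d^{-1/4}\le c^{1/4}\le e^{-\omega^2/2}.$$

Finally, apply Lemma 3 with $y=t$ to a uniformly random orthonormal system $v_1,\dots,v_M$ in $v_0^\perp$. Such a system exists, since $M\le C\sqrt L\,c^{-1/4}\le d-1$. Each $v_j$ is distributed as $v$, so
$$\mathbb E_vF_1(g_0,u_v)\le CLe^{-\vartheta^2/2}.$$
We have $\vartheta^2\ge\omega^2-w\omega\ge\omega^2-4\sqrt{rL}$. Averaging over the learner's randomness proves the bound in part (b) for a random $v$, and hence for some $v$. ∎
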